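\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Dir}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\title{Slow forgetting in analogue neural networks\\ on correlated random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Glauber dynamics of a Hopfield network with $N$ neurons and $\alpha N$ Gaussian patterns, each entry being present with probability $c/N$. The emergent graph is sparse but made of cliques. An explicit number $\lambda(\alpha,c,\beta)$ locates the ergodic phase: in the thermodynamic limit the equilibrium autocorrelation decays if $\lambda<1$ and does not if $\lambda>1$. In the whole region $\lambda<1$ we prove that, with high probability, it equals
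$\exp\big(-(1+o(1))\sqrt{(2/\beta)\log t\,\log\log t}\,\big)$
for times $t\to\infty$ with $\log t\le(\log N)^{2-\delta}$. This is slower than any power, and the leading exponent depends neither on the load nor on the dilution. At every temperature the mixing time is at least $\exp\big((\beta/4-o(1))(\log N)^2/\log\log N\big)$. We show that this is sharp under an explicit percolation condition, which holds at high temperature for all $\alpha$ and $c$.
\end{abstract}

\section{Introduction}

In the statistical mechanics of networks the ergodic phase is usually identified by a static criterion, the vanishing of an overlap. Its name refers to a dynamical property: the system forgets where it started. On a disordered structure rare regions can delay this, as in the Griffiths phase of lattice magnets \cite{RSP,Bray,CMM}, and the size of the delay depends on the topology.

In this paper we examine the network of Agliari, Asti, Barra, Burioni and Uguzzoni \cite{source}, a Hopfield model at high storage whose patterns are Gaussian and diluted. Those authors found that its graph stays rich in cliques even at finite connectivity. They also studied its ergodic phase, by an analysis in which the cliques play no role. We ask a question that joins the two parts of their work: \emph{at finite connectivity, how long does the ergodic phase take to forget?}

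Neighbouring models suggest a quick relaxation. At high temperature the undiluted network has a bounded relaxation time \cite{EKZ}, and ferromagnets and spin glasses on Erd\H{o}s--R\'enyi graphs mix in polynomial time \cite{MS,LMRW}, even with Gaussian couplings \cite{EZ}. In the Griffiths phase of a diluted lattice magnet the averaged autocorrelation is roughly $\exp(-C(\log t)^{d/(d-1)})$, smaller than any power \cite{CMM}. As for Hopfield networks, the undiluted free energy is now known at all temperatures \cite{CCM,Ali}. Diluted binary patterns have been studied statically at finite connectivity, by the replica method \cite{immune}, and dynamically at sublinear load \cite{BA}. We know of no earlier result on the relaxation of the present model.

We find that the cliques change the picture. Everywhere on the ergodic side of the critical surface the autocorrelation decays more slowly than any power, and we obtain the leading term of its logarithm, constant included, up to times $\exp((\log N)^{2-\delta})$. The mixing time is superpolynomial at every temperature. Under a percolation condition we obtain the leading term of its logarithm too.

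The mechanism is that a pattern $\xi^\mu$ holds its orientation for a time of about $\exp(\frac\beta2\|\xi^\mu\|_1^2)$. This gives the lower bounds, by the classical rare-region argument. The main work is to show that no collective effect is slower, although the graph may percolate and neither degrees nor couplings are bounded. We pass from spatial to temporal decay, in the spirit of \cite{BKMP,MoSe}, using blocks adapted to the disorder. The tools are a correlation inequality of Ding, Song and Sun \cite{DSS}, quiet planting \cite{ACO,KZ,MSS}, and spectral independence with random blocks \cite{ALO,CLV}.

Section 2 defines the model and states the results. Section 3 collects the topological estimates, and Section 4 constructs the blocks. Section 5 derives the relaxation laws and shows that the decay stops beyond the critical surface. Section 6 lists what remains open.

\section{The model}

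Fix $\alpha,c,\beta>0$ and let $L=\lfloor\alpha N\rfloor$. The entries $\xi_i^\mu$, $i\le N$, $\mu\le L$, are independent. Each is standard Gaussian with probability $c/N$ and zero otherwise. This is the regime $\theta=1$, $\gamma=2c$ of \cite{source}, with mean degree $\bar z=\alpha c^2$. The Gibbs measure on $\{\pm1\}^N$ is
\[
\omega(\sigma)\propto\exp\Big(\beta\sum_{i<j}\sum_\mu\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j\Big)\propto\prod_\mu e^{\beta m_\mu(\sigma)^2/2},
\qquad m_\mu(\sigma)=\sum_i\xi_i^\mu\sigma_i .
\]
We write $\|\cdot\|$ for the norm of $L^2(\omega)$, $\Omega=\omega\otimes\omega$, and $q=N^{-1}\sum_i\sigma_i^1\sigma_i^2$. The symbols $\PP,\E$ refer to the patterns, and ``w.h.p.'' means with probability tending to one. Constants $C$ depend only on fixed parameters and may change from line to line.

In the Glauber dynamics each spin is resampled at rate one from its conditional law. Let $P_t$ be its semigroup and $\Dir(f)=\sum_i\omega(\Var_i f)$ its Dirichlet form, where $\Var_i$ is the variance given all spins but $\sigma_i$. Let $\trel$ be the inverse spectral gap and $\tmix$ the worst-case time to reach total variation distance $1/4$. The autocorrelation is the mean overlap between two equilibrium configurations a time $t$ apart:
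\[
Q_N(t)=\frac1N\sum_i\omega(\sigma_iP_t\sigma_i)=\frac1N\sum_i\|P_{t/2}\sigma_i\|^2 .
\]

Two numbers computed on a single clique will matter. Take $2+\mathrm{Poisson}(c)$ sites with independent weights $x_a$ distributed as $|\mathcal N(0,1)|$. Let $\rho$ be the mean of $\sigma_1\sigma_2$ in the ferromagnet with weight $\exp(\beta\sum_{a<b}x_ax_b\sigma_a\sigma_b)$. Let $\pi$ be the probability that $1$ and $2$ are connected when each pair is open, independently, with probability $1-e^{-2\beta x_ax_b}$. Put
\[
\lambda=\alpha c^2\,\E\rho^2,\qquad \lambda_+=\alpha c^2\,\E\pi .
\]
Both increase continuously from $0$ to $\bar z$ as $\beta$ goes from $0$ to $\infty$ (for $\lambda$, by Griffiths' inequality), and $\lambda\le\lambda_+<\bar z$. Thus $\lambda_+<1$ holds at high temperature for all $\alpha,c$, and at every temperature if $\bar z\le1$. Finally, set
\[
\varphi(t)=\sqrt{\tfrac2\beta\,\log t\,\log\log t},\qquad
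\ell_N=\frac\beta4\,\frac{(\log N)^2}{\log\log N}.
\]

\begin{theorem}\label{t1}
\textup{(a)} Let $\lambda<1$ and $\delta>0$. If $t_N\to\infty$ and $\log t_N\le(\log N)^{2-\delta}$, then
\begin{equation}\label{law}
\frac{-\log Q_N(t_N)}{\varphi(t_N)}\longrightarrow1\quad\text{in probability.}
\end{equation}
In particular $\lim_{t\to\infty}\limsup_N\E Q_N(t)=0$.

\textup{(b)} If $\lambda>1$, then $\lim_{t\to\infty}\limsup_N\E Q_N(t)>0$.
\end{theorem}

\begin{theorem}\label{t2}
\textup{(a)} For all $\alpha,c,\beta,\delta>0$, w.h.p.\ both $\log\trel$ and $\log\tmix$ are at least $(1-\delta)\ell_N$.

\textup{(b)} If $\lambda_+<1$, then $(\log\trel)/\ell_N$ and $(\log\tmix)/\ell_N$ tend to $1$ in probability. Moreover \eqref{law} holds whenever $t_N\to\infty$ and $\log t_N\le(1-\delta)\ell_N$ for some $\delta>0$. In particular, for $0<u<1$,
\[
Q_N(e^{u\ell_N})=N^{-\sqrt u+o(1)}\quad\text{in probability.}
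\]
\end{theorem}

The critical surface $\lambda=1$ is the Kesten--Stigum condition \cite{KS,EKPS} for the tree of cliques. For binary entries a continuous static transition was predicted in \cite{immune}.

\section{Topological analysis}

Pattern $\mu$ creates a clique on its support $V_\mu$. Its \emph{size} is $k_\mu=|V_\mu|$ and its \emph{mass} is $S_\mu=\sum_i|\xi_i^\mu|$, so that $0\le m_\mu^2\le S_\mu^2$. We first estimate how rare large masses are, and then how the cliques fit together.

\subsection{Mass distribution}

Let $I(s)=s\sqrt{2\log s}$ for $s\ge e$, and $I(s)=I(e)$ for $s<e$. For fixed $a>0$,
\begin{equation}\label{scales}
I\big(a\sqrt{(2/\beta)\log t}\,\big)\sim a\,\varphi(t),
\qquad I(s)=a\log N\ \Longrightarrow\ \tfrac\beta2s^2\sim a^2\ell_N .
\end{equation}
For $n=0,1,2$, let $\E_n$ be the expectation over one pattern conditioned to contain $n$ given sites. Call a pattern \emph{$s$-flat} if, with $x=\sqrt{2\log s}$, it has exactly $\lceil s/x\rceil$ nonzero entries, all of modulus in $[x,x+1]$. Its mass is then at least $s$.

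\begin{lemma}\label{mass}
\textup{(a)} For $\eps\in(0,1)$, $\sup_N\E_n[3^ke^{(1-\eps)I(S)}]<\infty$.

\textup{(b)} If $s\to\infty$ with $s\le N$, a pattern is $s$-flat with probability at least $e^{-(1+o(1))I(s)}$.
\end{lemma}

\begin{proof}
A standard Gaussian satisfies $\E e^{x|g|}\le2e^{x^2/2}$, so $\E_ne^{xS}\le4e^{x^2}\exp(2ce^{x^2/2})$. Taking $x=\sqrt{2\log s}$ bounds the probability of $S\ge s$ by $4s^2e^{2cs-I(s)}$. All exponential moments of $k$ are bounded, so H\"older's inequality gives (a). With $k=\lceil s/x\rceil$, the probability in (b) is at least
$e^{-2c}(c/k)^k\big(\tfrac12e^{-(x+1)^2/2}\big)^k$. Both $k\log k$ and $k(x+1)^2/2$ are asymptotic to $I(s)/2$.
\end{proof}

We shall need that several cliques are no more likely to build a given barrier than a single one, to leading order. For $s\ge e$ and fixed $\eps\in(0,1)$ define
\[
\chi_s(y)=\exp\big((1-\eps)I(s)\min\{1,y^2/s^2\}\big).
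\]
For any family of patterns,
\begin{equation}\label{tilt}
\mathbf 1\Big\{\sum_\mu S_\mu^2>s^2\Big\}\le e^{-(1-\eps)I(s)}\prod_\mu\chi_s(S_\mu).
\end{equation}
Since $I$ is nondecreasing and $I(y)/y^2$ is decreasing, $\chi_s(y)\le e^{(1-\eps)I(y)}$. Also $\chi_s\to1$ on bounded sets as $s\to\infty$. Lemma \ref{mass}(a), with $\eps/2$ in place of $\eps$, therefore gives
\begin{equation}\label{ui}
\lim_{s_0\to\infty}\sup_{s,N}\E_n\big[3^k\chi_s(S)\mathbf 1_{S>s_0}\big]=0,
\qquad \lim_{s\to\infty}\sup_N\E_n[\chi_s(S)-1]=0 .
\end{equation}

\subsection{Trees of cliques}

Let $G$ be the bipartite graph joining $i$ to $\mu$ when $i\in V_\mu$. A path of length $r$ is a sequence $v_0,\mu_1,v_1,\dots,\mu_r,v_r$ of distinct, consecutively adjacent sites and patterns. This defines a distance between sites. Let $T_R(i)$ consist of $i$ and of the patterns containing a site at distance less than $R$ from $i$, with all their sites and edges. Counting paths, and paths closed by one more edge, gives the usual bounds for $R\ge1$:
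\begin{equation}\label{local}
\E|T_R(i)|\le C^R,\qquad \PP(T_R(i)\text{ is not a tree})\le C^R/N ,
\end{equation}
where $|T|$ counts the sites of $T$. With probability $1-O(N^{-10})$, all degrees in $G$ and all masses are at most $\log N$.

\begin{lemma}\label{count}
Let $h\ge0$ and $\vartheta>0$ satisfy $\vartheta\exp(\alpha c\,\E_1[3^kh(S)])\le2$. Then, summing over all subtrees $T$ of $G$ that contain a given site,
\[
\E\sum_T\vartheta^{|T|}\prod_{\mu\in T}h(S_\mu)\le2 .
\]
\end{lemma}

\begin{proof}
Let $Z_n$ be the contribution of trees with at most $n$ generations of patterns, so $Z_0=\vartheta\le2$. A tree is specified by a set of patterns at the root, a set of child sites for each of them, and a tree at each child. The patterns of a tree are independent, so its expected weight factorizes. Dropping the requirement that the branches be disjoint, we get
\[
Z_{n+1}\le\vartheta\Big(1+\frac cN\,\E_1\big[h(S)(1+Z_n)^{k-1}\big]\Big)^L .
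\]
Hence $Z_n\le2$ implies $Z_{n+1}\le2$.
\end{proof}

\subsection{Percolation of the couplings}

Each pair $\{i,j\}\subset V_\mu$ is a \emph{link} of $\mu$. Given the patterns, open the links independently with probabilities $1-e^{-2\beta|\xi_i^\mu\xi_j^\mu|}$, and call the resulting law $\mathsf P$.

\begin{lemma}\label{perc}
If $\lambda_+<1$, then w.h.p.\ $\eta:=\max_i\sum_j\mathsf P(i\leftrightarrow j)\le C\log N$.
\end{lemma}

\begin{proof}
We explore from $i$ under the joint law of patterns and links. At first only $i$ is active. A step processes a new active site $v$. It reveals, one by one, the unrevealed patterns containing $v$, with their entries and link states, and activates the sites joined to $v$ by open links within one of them. Let $X_v$ count these sites with multiplicity.

A \emph{collision} occurs when a new pattern contains a site $u\ne v$ of an earlier pattern. We then also activate all sites of the new pattern and of the first pattern containing $u$. When the exploration ends, the active set is closed under open links, so it contains the cluster of $i$.

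An unrevealed pattern is only known to vanish on the processed sites. Thus, given the past, $X_v$ is stochastically dominated by the variable $X$ of the first step. We have $\E X\to\lambda_+<1$ and $\E e^X\le C$.

Let $n=\lceil K\log N\rceil$. While all degrees seen are at most $\log N$, the first $n$ steps inspect at most $(\log N)^7$ entries that could cause a collision. Each is nonzero with conditional probability at most $c/N$, so three collisions have probability $N^{-3+o(1)}$ at most. With two or fewer, the exploration survives $n$ steps only if $1+4\log N+\sum_vX_v>n$. By Chernoff's bound this has probability at most $N^{-3}$ when $K$ is large.

The cluster therefore has more than $n$ sites with probability at most $N^{-5/2}$. By Markov's inequality, w.h.p.\ the $\mathsf P$-probability of this event is at most $1/N$ for every $i$. Then $\eta\le n+1$.
\end{proof}

\section{The statistical mechanics analysis}

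Our plan is to surround most spins by a block that relaxes in a prescribed time and screens the spin from the outside. For a set of sites $A$, put $\Pi_Af=\omega(f\mid\sigma_{A^c})$. Let $\tau(A)$ be the least constant such that
$\Var_\nu f\le\tau(A)\sum_{i\in A}\nu(\Var_if)$
for all $f$ and all conditional measures $\nu=\omega(\cdot\mid\sigma_{A^c})$. Thus
\begin{equation}\label{poinc}
\|f-\Pi_Af\|^2\le\tau(A)\Dir(f),\qquad \trel=\tau(\{1,\dots,N\}).
\end{equation}
We use two standard rules for such Poincar\'e constants.
\begin{itemize}
\item[(P1)] A single spin has constant $1$, and a product measure has the largest constant of its factors.
\item[(P2)] Adding pattern $\mu$ multiplies the constant by at most $e^{\beta S_\mu^2/2}$.
\end{itemize}
The second is the Holley--Stroock principle \cite{HS}. Both $\Var_\nu f$ and $\nu(\Var_if)$ are infima of $\nu((f-g)^2)$ over classes of $g$ that do not depend on $\nu$, and the added factor lies between $1$ and $e^{\beta S_\mu^2/2}$.

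\subsection{Influence of boundary conditions}

For $i,j\in V_\mu$, let $\rho^\mu_{ij}$ be their correlation in the isolated ferromagnetic clique with weights $|\xi^\mu|$. The weight of a path is the product of these numbers along it. Let $T$ be a subtree of $G$ containing all edges of its patterns. We write $\rho(i,j)$ for the weight of the path from $i$ to $j$ in $T$, and $\omega_T\propto\prod_{\mu\in T}e^{\beta m_\mu^2/2}$ for the \emph{free measure} on $T$. For ordinary trees the next bound goes back to \cite{EKPS}.

\begin{lemma}\label{tree}
We have $|\omega_T(\sigma_i\sigma_j)|=\rho(i,j)$ and, for any set $B$ of sites of $T$,
\[
\omega_T\big(\omega_T(\sigma_i\mid\sigma_B)^2\big)\le\sum_{j\in B}\rho(i,j)^2 .
\]
\end{lemma}

\begin{proof}
Flipping spins outwards from $i$ makes $\omega_T$ ferromagnetic. The clique configurations, taken up to a global flip, are independent, which gives the first claim. For a finite Ising ferromagnet with arbitrary fields $g\in[-\infty,\infty]^V$, finite at $j$,
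\[
0\le\langle\sigma_i\mid\sigma_j=1\rangle_g-\langle\sigma_i\mid\sigma_j=-1\rangle_g\le2\langle\sigma_i\sigma_j\rangle_0 .
\]
The lower bound is FKG and the upper bound is a case of \cite[Theorem 1.1]{DSS}. Reveal the spins of $B$ one at a time, treating revealed spins as infinite fields. The conditional mean of $\sigma_i$ is a martingale starting at $0$. Its increment at $j$ is a predictable coefficient in $[0,\rho(i,j)]$ times the conditionally centred spin $\sigma_j$, whose variance is at most $1$.
\end{proof}

The second bound is Newman's comparison with percolation \cite{Newman}. We include a proof of the form we need.

\begin{lemma}\label{dis}
Let $\zeta,\zeta'$ be two assignments of the same set of spins that agree outside a subset $D$. Then $|\omega(\sigma_j\mid\zeta)-\omega(\sigma_j\mid\zeta')|\le2\,\mathsf P(D\leftrightarrow j)$ for all $j$.
\end{lemma}

\begin{proof}
We argue for arbitrary systems of links, by induction on their number. The claim is clear if $j$ is pinned or if no link joins $D$ to a free site. Otherwise take such a link, with free end $b$ and opening probability $p$, and let $\omega',\mathsf P'$ be the laws without it. Its Boltzmann factor is proportional to $1-p+p\mathbf 1\{\text{link satisfied}\}$. So the density of $\omega(\cdot\mid\zeta)$ with respect to $\omega'(\cdot\mid\zeta)$ is at least $1-p$ and depends only on $\sigma_b$. Thus $\omega(\cdot\mid\zeta)=(1-p)\omega'(\cdot\mid\zeta)+p\nu$, where $\nu$ is a mixture of the measures $\omega'(\cdot\mid\zeta,\sigma_b=\pm1)$. The same holds for $\zeta'$. By induction, half the difference is at most
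$(1-p)\mathsf P'(D\leftrightarrow j)+p\,\mathsf P'(D\cup\{b\}\leftrightarrow j)=\mathsf P(D\leftrightarrow j)$.
\end{proof}

\subsection{The planted ensemble}

To apply Lemma \ref{tree} inside the network we change the law of the patterns. Let $\psi_\mu$ be $e^{\beta m_\mu^2/2}$ divided by its average over uniform spins. The divisor depends only on the moduli $|\xi^\mu|$, and the average of $\psi_\mu(\sigma)$ over the signs of $\xi^\mu$ is $1$. Define
\[
W=2^{-N}\sum_\sigma\prod_\mu\psi_\mu(\sigma),\qquad
\PP^*(d\xi,\sigma)=\PP(d\xi)\,W\omega(\sigma)=\PP(d\xi)\,2^{-N}\prod_\mu\psi_\mu(\sigma).
\]
Under $\PP^*$ the moduli keep their law, and the patterns are independent given $\sigma$.

Let $A\ni i$ be determined by the moduli, and suppose that $A$ and the patterns meeting it, with all their edges, form a tree $T$. Let $\partial A$ be the sites of $T$ outside $A$. Average over the signs of the other patterns: given the moduli and the signs in $T$, the spins of $T$ have law $\omega_T$. Since $\Pi_A\sigma_i=\omega_T(\sigma_i\mid\sigma_{\partial A})$, Lemma \ref{tree} gives
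\begin{equation}\label{screen}
\E^*\big[(\Pi_A\sigma_i)^2\bigm||\xi|\big]\le\sum_{j\in\partial A}\rho(i,j)^2 .
\end{equation}
Let $\mathcal B$ be the event that $k_\mu,S_\mu\le\log N$ for all $\mu$. It has probability $1-o(1)$ under both laws, and conditioning on it preserves the independence of the patterns.

\begin{lemma}\label{quiet}
If $\lambda<1$, there is $\kappa\in(0,1)$ such that $W\ge\exp(-N^{1-\kappa/3})$ w.h.p.\ under $\PP$.
\end{lemma}

\begin{proof}
Let $A$ be the set of sites at distance less than $R$ from $i$. For $j\notin A$ we have $\omega(\sigma_i\sigma_j)^2\le\|\Pi_A\sigma_i\|^2$. The squared weights of the paths of length $R$ from $i$ have expected sum at most $(\lambda+o(1))^R$. Take for $R$ a small multiple of $\log N$. Then \eqref{local} and \eqref{screen} give
\[
\E[W\Omega(q^2)]\le(\lambda+o(1))^R+2C^R/N\le N^{-\kappa}
\]
for some $\kappa\in(0,1)$. The same bound holds for the system $W_m,\omega_m,\Omega_m$ made of the first $m\le L$ patterns.

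Write $W_{m+1}=W_my$ with $y=\omega_m(\psi_{m+1})$. Expand $\psi_{m+1}$ in the monomials $\sigma_D=\prod_{i\in D}\sigma_i$. Only even sets $D\subset V_{m+1}$ occur. The coefficient of $\sigma_D$ is $\prod_{i\in D}\operatorname{sgn}\xi_i^{m+1}$ times a function of the moduli bounded by $1$. Averaging over the new pattern, we get $\E'y=1$ and
\[
\E'[y\log y]\le\E'(y-1)^2\le\sum_{n=2,4,\dots}\Big(\frac cN\Big)^n\sum_{|D|=n}\omega_m(\sigma_D)^2\le e^c\,\Omega_m(q^2).
\]
The last step uses that, for any measure and even $n\ge2$,
\begin{equation}\label{monomials}
\sum_{|D|=n}\omega(\sigma_D)^2\le\frac{N^n}{n!}\,\Omega(q^n)\le\frac{N^n}{n!}\,\Omega(q^2).
\end{equation}
Summing over $m$ gives $\E[W\log W]\le CN^{1-\kappa}$, hence $\E^*(\log W)_+\le CN^{1-\kappa}$. Also $\PP^*(W<\frac12)\le\frac12$. So the event $\mathcal B\cap\{\frac12\le W\le e^{CN^{1-\kappa}}\}$ has $\PP^*$-probability at least $\frac14$, and
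\[
\PP\big(W\ge\tfrac12\bigm|\mathcal B\big)\ge\tfrac14e^{-CN^{1-\kappa}} .
\]
On $\mathcal B$, changing one pattern changes $\log W$ by at most $\beta(\log N)^2$. By the bounded differences inequality, a deviation of $r=\frac13N^{1-\kappa/3}$ from the conditional mean has probability at most $\exp(-N^{1-2\kappa/3-o(1)})$. This is smaller than the last display, so the mean is at least $-r-\log2$. Hence $\log W\ge-3r$ w.h.p.
\end{proof}

\subsection{Local blocks in the ergodic phase}

A ball large enough to screen a spin may contain very massive cliques. We therefore stop each branch as soon as it has accumulated too much mass.

\begin{proposition}\label{loc}
Let $\lambda<1$ and $\eps,\delta\in(0,1)$, and let $s\to\infty$ with $s\le(\log N)^{1-\delta}$. W.h.p.\ there are sets $A_1,\dots,A_N$ such that
\[
\max_i\tau(A_i)\le e^{\beta s^2/2},\qquad
\frac1N\sum_i\|\Pi_{A_i}\sigma_i\|^2\le Ce^{-(1-\eps)I(s)} .
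\]
\end{proposition}

\begin{proof}
Fix $\lambda'\in(\lambda,1)$ and let $R=\lceil I(s)/\log(1/\lambda')\rceil$. Both $e^{I(s)}$ and $(\log N)^R$ are $N^{o(1)}$. Call $i$ \emph{regular} if $T_R(i)$ is a tree and all sites at distance less than $R$ from $i$ have degree at most $\log N$. By \eqref{local}, w.h.p.\ at most $\sqrt N$ sites are irregular. For them we take $A_i=\emptyset$.

The \emph{cost} of a path is the sum of $S_\mu^2$ over all patterns containing at least one of its sites. For regular $i$, let $A_i$ consist of the sites at distance less than $R$ whose path from $i$ has cost at most $s^2$. This set contains the ancestors of each of its sites. If it is empty we put $\partial A_i=\{i\}$, so that \eqref{screen} still holds.

\emph{Relaxation of the block.} Deleting the patterns at $i$ turns the conditional measure on $A_i$ into a product, with one factor for $i$ and one for the subtree of each child site. Repeat this in each factor. By (P1) and (P2), $\log\tau(A_i)$ is at most $\beta/2$ times the largest cost of a path from $i$ within $A_i$. This is the first claim.

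\emph{Screening under $\PP^*$.} Fix the labels of a path of length $r$ from $i$; there are at most $(NL)^r$ choices. Consider its squared weight times $\prod\chi_s(S_\mu)$, the product running over the patterns that enter its cost. In expectation each pattern on the path contributes $(c/N)^2\,\E_2[\rho_{12}^2\chi_s(S)]$. Every other pattern contributes at most
$1+(r+1)\frac cN\E_1[\chi_s(S)-1]$.
By \eqref{ui}, the expected total over all such paths is at most $2(\lambda')^r$, for large $N$ and all $r$.

The path to a site of $\partial A_i$ has length $R$ or cost above $s^2$. Let
$\Sigma(\xi,\sigma)=\sum_{i\ \mathrm{regular}}(\Pi_{A_i}\sigma_i)^2$. Then \eqref{tilt} and \eqref{screen} give
\[
\frac1N\E^*\Sigma\le2(\lambda')^R+2e^{-(1-\eps)I(s)}\sum_{r\ge0}(\lambda')^r\le Ce^{-(1-\eps)I(s)} .
\]

\emph{Return to $\PP$.} Suppose that deleting pattern $\mu$ changes the $i$-th term of $\Sigma$. Then, after the deletion, $i$ is regular and lies at distance less than $R$ from $V_\mu$. On $\mathcal B$ there are at most $R(\log N)^{2R}=N^{o(1)}$ such sites. The gauge transformations $(\xi_i^\mu,\sigma_i)_\mu\mapsto(-\xi_i^\mu,-\sigma_i)_\mu$ preserve $\PP^*$, $\mathcal B$ and $\Sigma$. Hence $\E^*[\Sigma\mid\sigma,\mathcal B]$ does not depend on $\sigma$, and it is at most $2\E^*\Sigma$. Put $M=2\E^*\Sigma+N^{1-\kappa/10}$. The bounded differences inequality, given $\sigma$ and $\mathcal B$, yields
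\[
\E\big[\mathbf 1_{\mathcal B}\,W\,\omega(\Sigma>M)\big]=\PP^*(\mathcal B,\ \Sigma>M)\le\exp(-N^{1-\kappa/4}).
\]
By Lemma \ref{quiet} and Markov's inequality, $\omega(\Sigma>M)\le1/N$ w.h.p. Since $\Sigma\le N$, we get $\omega(\Sigma)\le M+1$. This proves the second claim.
\end{proof}

\subsection{A global block}

At longer times the blocks are no longer trees. We then freeze the most massive regions and relax all the rest together.

\begin{proposition}\label{glob}
Let $\lambda_+<1$, $\eps\in(0,1)$ and $s=s_N\ge e$. W.h.p.\ there is a set $A$ such that
\[
\tau(A)\le N^Ce^{\beta s^2/2},\qquad
|A^c|\le e^{-(1-\eps)I(s)}N\log N,\qquad
\sum_i\|\Pi_A\sigma_i\|^2\le C|A^c|\log N .
\]
\end{proposition}

\begin{proof}
By \eqref{ui}, choose a constant $s_0$ with $\alpha c\,\E_1[3^k\chi_s(S)\mathbf 1_{S>s_0}]\le\log2$ for all $s,N$. Call a pattern \emph{heavy} if its mass exceeds $s_0$, and group the heavy patterns into clusters connected through shared sites. Let $A^c$ be the set of sites covered by clusters with $\sum S_\mu^2>s^2$.

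Every cluster is spanned by a subtree of $G$. So \eqref{tilt} and Lemma \ref{count}, with $\vartheta=1$ and $h=\chi_s\mathbf 1_{(s_0,\infty)}$, give $\PP(i\notin A)\le2e^{-(1-\eps)I(s)}$. Markov's inequality proves the second claim. Lemma \ref{dis}, with $\zeta'=-\zeta$, gives $|\Pi_A\sigma_i|\le\mathsf P(A^c\leftrightarrow i)$. The third claim then follows from Lemma \ref{perc}.

For the first claim, let $\nu$ be $\omega$ conditioned on any set of spins. Its correlation matrix on the free sites is similar to the matrix $\Cov_\nu(\sigma_i,\sigma_j)/\Var_\nu\sigma_i$, whose absolute row sums are at most $\eta$ by Lemma \ref{dis}. The correlation matrix thus has norm at most $\eta$, and
\begin{equation}\label{si}
\sum_{i\ \mathrm{free}}\Var_\nu\big(\nu(f\mid\sigma_i)\big)
=\sum_{i\ \mathrm{free}}\frac{\Cov_\nu(f,\sigma_i)^2}{\Var_\nu\sigma_i}\le\eta\Var_\nu f .
\end{equation}
Now fix $\nu=\omega(\cdot\mid\sigma_{A^c})$ and reveal the spins of $A$ at independent exponential times of mean one. Let $v(u)$ be the mean conditional variance of $f$ at time $u$. By \eqref{si}, $v'\ge-\eta v$. At time $\log(1/\vartheta)$ the unrevealed set $U$ contains each site of $A$ independently with probability $\vartheta$. The conditional measure is a product over the connected components of $U$, two sites being adjacent when they share a pattern. If $K_i$ is the component of $i$, tensorization of the variance gives
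\begin{equation}\label{shatter}
\Var_\nu f\le\vartheta^{-\eta}\sum_{i\in A}\E_U\big[\tau(K_i)\mathbf 1_{i\in U}\big]\,\nu(\Var_if).
\end{equation}

Let $n(K)$ count the patterns meeting $K\subset A$, and put $b=e^{\beta s_0^2/2}$. After the light patterns are deleted, the measure on $K$ is a product over single sites and heavy clusters, each with $\sum S_\mu^2\le s^2$. By (P1) and (P2), $\tau(K)\le b^{n(K)}e^{\beta s^2/2}$.

A connected set $K$, together with the patterns meeting it, is spanned by a subtree of $G$. Therefore $\E_U[b^{n(K_i)}\mathbf 1_{i\in U}]$ is at most the sum over trees in Lemma \ref{count}, with $h\equiv b$. Choose the constant $\vartheta\in(0,1)$ small enough for that lemma to apply. Then w.h.p.\ the sum is at most $N^2$ for every $i$. Since $\eta\le C\log N$, \eqref{shatter} proves the first claim.
\end{proof}

\section{Relaxation and critical behavior}

We now prove the theorems. It is enough to treat $\trel$ in place of $\tmix$, because
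$\trel\log2\le\tmix\le\trel\log(4/\min\omega)$ (see \cite{LP}) and $\log(1/\min\omega)\le N^2$ on $\mathcal B$ for large $N$. We also use two consequences of the spectral theorem:
\begin{equation}\label{spec}
\|P_{t/2}f\|^2\ge\|f\|^2-t\Dir(f),\qquad \|f-P_tf\|^2\le t\Dir(f).
\end{equation}

\subsection{Long-lived patterns}

Here $\alpha,c,\beta$ are arbitrary. Let $s\to\infty$ with $\limsup I(s)/\log N<1$. Call $\mu$ \emph{stable} if it is $s$-flat and $Y_\mu\le s^{3/2}$, where $Y_\mu$ is the sum of the squared masses of the other patterns meeting $V_\mu$. Stable patterns have disjoint supports. The number of flat patterns is binomial, with diverging mean by Lemma \ref{mass}(b). Given a flat pattern, $Y_\mu$ has mean at most $Ck_\mu\le Cs$, so it fails to be stable with probability $O(s^{-1/2})$. Hence w.h.p.\ there are at least $Ne^{-(1+o(1))I(s)}$ stable patterns.

Let $\mu$ be stable. Condition on the spins outside $V_\mu$ and compare with the configuration aligned with $\xi^\mu$. This gives
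\begin{equation}\label{well}
\omega(|m_\mu|\le r)\le2^s\exp\Big(\frac\beta2\big(s^{3/2}+r^2-S_\mu^2\big)\Big).
\end{equation}
Almost surely $m_\mu$ never vanishes, so $f=\operatorname{sgn}m_\mu$ has mean $0$ and variance $1$. A single flip can change $f$ only if it occurs in $V_\mu$ and $|m_\mu|\le2(\sqrt{2\log s}+1)$. Thus
\[
\Dir(f)\le\exp\big(-(1-o(1))\beta s^2/2\big).
\]
Taking $I(s)=(1-\eps)\log N$ and using \eqref{scales} proves Theorem \ref{t2}(a).

Next let $t\to\infty$ with $\log t\le(1-\delta)\ell_N$, and take $s=(1+\eps)\sqrt{(2/\beta)\log t}$. This choice is allowed for small $\eps$, and it gives $t\Dir(f)\to0$. By \eqref{well}, $\|f-m_\mu/S_\mu\|\to0$. So \eqref{spec} gives $\|P_{t/2}(m_\mu/S_\mu)\|\to1$, uniformly over stable patterns. Now $m_\mu/S_\mu$ is a convex combination of the functions $\pm\sigma_i$, $i\in V_\mu$. Each stable pattern therefore contains a site with $\|P_{t/2}\sigma_i\|^2\ge\frac12$, and w.h.p.
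\begin{equation}\label{lower}
Q_N(t)\ge e^{-(1+2\eps)\varphi(t)} .
\end{equation}

\subsection{Matching upper bounds}

Let $g=P_t\sigma_i$ and $a=\omega(\sigma_ig)$. The spectral theorem gives $\|g\|^2\le a$ and $\Dir(g)\le a/t$. For any $A$, \eqref{poinc} then yields
\[
a=\omega(g\,\Pi_A\sigma_i)+\omega\big(\sigma_i(g-\Pi_Ag)\big)
\le\sqrt a\,\Big(\|\Pi_A\sigma_i\|+\sqrt{\tau(A)/t}\Big).
\]
Hence, for any sets $A_i$,
\begin{equation}\label{upper}
Q_N(t)\le\frac2N\sum_i\|\Pi_{A_i}\sigma_i\|^2+\frac2t\max_i\tau(A_i).
\end{equation}
Take $s=(1-\eps)\sqrt{(2/\beta)\log t}$. Then $e^{\beta s^2/2}/t\le t^{-\eps}$, while $I(s)\sim(1-\eps)\varphi(t)$ and $\varphi(t)=o(\log t)$.

If $\lambda<1$ and $\log t\le(\log N)^{2-\delta}$, Proposition \ref{loc} (with $\delta/3$) and \eqref{upper} give $Q_N(t)\le e^{-(1-3\eps)\varphi(t)}$ w.h.p. Together with \eqref{lower} this proves \eqref{law}. Since $t_N$ may diverge arbitrarily slowly, the last assertion of Theorem \ref{t1}(a) follows by a diagonal argument.

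Now let $\lambda_+<1$. Then $\lambda<1$, so for \eqref{law} it remains to treat $\log t\ge(\log N)^{3/2}$. Use \eqref{upper} with every $A_i$ equal to the set of Proposition \ref{glob}. The extra factors are $N^C=t^{o(1)}$ and $(\log N)^2=e^{o(\varphi(t))}$, so the same upper bound holds.

Finally, choose $s$ with $(1-\eps)I(s)=(1+\eps)\log N$. In Proposition \ref{glob} the set $A^c$ is then empty, and \eqref{scales} gives, w.h.p.,
\[
\log\trel\le\Big(\Big(\frac{1+\eps}{1-\eps}\Big)^2+o(1)\Big)\ell_N .
\]
This completes the proof of Theorem \ref{t2}.

\subsection{Beyond the critical surface}

Let $\lambda>1$ and suppose, contrary to Theorem \ref{t1}(b), that the nonincreasing function $\bar Q(t)=\limsup_N\E Q_N(t)$ tends to $0$.

The matrix $\Gamma=(\omega(\sigma_i\sigma_j))$ is positive semidefinite with trace $N$. Its top eigenvalue is therefore at least $N^{-1}\operatorname{tr}\Gamma^2=N\Omega(q^2)$. For a corresponding unit eigenvector $u$, the function $f=\sum u_i\sigma_i$ has $\Dir(f)\le1$ and $\|P_{t/2}f\|^2\le NQ_N(t)$. By \eqref{spec},
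\begin{equation}\label{static}
\Omega(q^2)\le Q_N(t)+t/N .
\end{equation}
Our assumption thus gives $\E\Omega(q^2)\to0$.

Fix $R$ and condition on $T=T_R(1)$ with its entries. W.h.p.\ $T$ is a tree, and its size and total mass are tight. Let $A$ be the set of sites at distance less than $R$ from $1$, and let $\omega^-$ be the Gibbs measure of the patterns outside $T$. Since $\Omega^-(q^2)\le\exp(\beta\sum_{\mu\in T}S_\mu^2)\,\Omega(q^2)$, we have $\Omega^-(q^2)\to0$ in probability.

The patterns outside $T$ vanish on $A$, and their conditional law is invariant under permutations of $A^c$. Let $D$ be a nonempty set of sites of $T$. Then $\omega^-(\sigma_D)=0$ if $D$ meets $A$ or has odd size. Otherwise this invariance and \eqref{monomials} show that $\E[\omega^-(\sigma_D)^2\mid T]\to0$ in probability. So the marginal of $\omega^-$ on $T$ approaches the uniform measure, and that of $\omega$ approaches $\omega_T$, in total variation and in probability.

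Now put $f=\sum_v\omega_T(\sigma_1\sigma_v)\sigma_v$, summing over the sites at distance $R$, and put $f=0$ if $T$ is not a tree. All moments of $|T|$ are bounded. Moreover $T$ converges to the branching tree in which a site has $\mathrm{Poisson}(\alpha c)$ child patterns, each with $\mathrm{Poisson}(c)$ child sites. Hence
\[
\E\omega(\sigma_1f)\to\lambda^R,\qquad \limsup_N\E\Dir(f)\le\lambda^R,\qquad
\E\|f\|^2\to\E\sum_{v,w}\rho(1,v)\rho(1,w)\rho(v,w),
\]
the last expectation being on the branching tree. For $v\ne w$, let $z$ be their last common ancestor among the sites, and let $v',w'$ be its children leading to them. The summand is at most $\rho(1,z)^2\rho(v',v)^2\rho(w',w)^2$. The last expectation is therefore at most
\[
\lambda^R+C\sum_{r<R}\lambda^r\lambda^{2(R-r-1)}\le C_0\lambda^{2R},
\]
with $C_0$ independent of $R$. By \eqref{spec}, $\omega(\sigma_1f)\le\|f\|\,\|P_t\sigma_1\|+\sqrt{t\Dir(f)}$. Averaging and letting $N\to\infty$, we obtain
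\[
\lambda^R\le\lambda^R\sqrt{C_0\bar Q(2t)}+\sqrt{t\lambda^R}.
\]
As $R\to\infty$ this gives $\bar Q(2t)\ge1/C_0$ for all $t$, a contradiction. Theorem \ref{t1} is proved.

\section{Conclusions and outlooks}

The cliques of the finitely connected analogue network govern its long-time behavior. For $\lambda<1$, in the time range of Theorem \ref{t1}, the overlap left at time $t$ agrees to leading exponential order with the fraction of patterns whose mass exceeds $\sqrt{(2/\beta)\log t}$. For $\lambda_+<1$ the network mixes, to the same accuracy, when the most massive pattern is forgotten.

By \eqref{static}, the static overlap also vanishes for $\lambda<1$. The ergodic phase thus extends to an inverse temperature that does not depend on $N$. This corrects, at $\theta=1$, the critical surface proposed in \cite{source}, which gives $\beta_c$ of order $N^{-1/2}$.

Two questions remain. We have not determined the decay on the surface $\lambda=1$. And when $\lambda<1\le\lambda_+$ we have no matching upper bound on the mixing time: Theorem \ref{t1} concerns an equilibrium start, and it does not exclude rare initial states that live much longer.

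\end{document}
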